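# The local Dirichlet process solves a covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The local Dirichlet process (lDP) confines each mixture component to a ball of radius $\psi$ in the predictor space. We ask how an lDP mixture clusters data from a single normal regression, where there is nothing to separate and yet no component can serve all subjects. With a gamma prior on the precision $\alpha$, we show that the posterior selects a covering of the predictor space by the smallest possible number of balls. We obtain its limiting law on such coverings and the exact asymptotics of the marginal likelihood. A prior with finite-range dependence thus yields a posterior with long-range order, and in the plane the large clusters are centered on a nearly hexagonal pattern. Minimal coverings are also selected when $\alpha$ is fixed and small. When $\alpha$ is large, the logarithms of the unbroken stick fractions approximately solve the linear programming relaxation of the covering problem. Surplus components are emptied at rate $n^{-1/2}$ for every $\alpha$ if and only if this relaxation has no integrality gap.

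**Keywords** Covering number · Fractional covering · Local Dirichlet process · Marginal likelihood · Posterior clustering

## 1 Introduction

Mixtures based on the Dirichlet process (DP) are a standard tool for clustering, and many extensions allow the clusters to depend on predictors (MacEachern 1999; Griffin and Steel 2006; Dunson and Park 2008). Among these, the local Dirichlet process (lDP) of Chung and Dunson (2011) has a particularly sharp notion of locality. Each component has a random location and is available only within distance $\psi$ of it. Mixing measures at predictor values more than $2\psi$ apart are independent, and subjects that far apart never share a cluster.

Suppose that all responses follow one normal linear regression, as in the null case simulated by Chung and Dunson (2011, Sect. 5). A DP mixture can place nearly everyone in one cluster. The lDP cannot, and the true model gives no indication of where to cut. Which partition does the posterior choose? One might expect it to resemble a draw from the prior, or at least to inherit the locality of the prior. Neither is true.

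Asymptotic work on predictor-dependent mixtures has concentrated on the conditional density (Barrientos et al. 2012; Pati et al. 2013; Norets and Pelenis 2014), which does not determine the partition. More is known without predictors. Rousseau and Mengersen (2011) showed that overfitted finite mixtures empty their surplus components when the Dirichlet parameters are small. The number of clusters in a DP mixture was studied by Miller and Harrison (2013) and Ascolani et al. (2023), the geometry of the modal partition by Rajkowski (2019), and the marginal likelihood by Hairault et al. (2022).

The closest result is due to Ascolani (2026). For a DP location mixture fitted to a finite mixture, he proved that the surplus components have mass at most $n^{-1/2+\delta}$ for every $\delta>0$, whatever the precision $\alpha$. He also gave a lower bound on the marginal likelihood ratio, which is of order $n^{-(\alpha+q)/2}$ for one true component with a $q$-dimensional parameter. In that setting the true mixture says which components are needed. For the lDP they have to be identified, and they turn out to solve an optimization problem that appears nowhere in the model.

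Let $N$ be the least number of $\psi$-balls covering the predictor space, and let $N^*\le N$ be the fractional covering number. This article proves the following for all but countably many $\psi$.

1. With a gamma prior on $\alpha$, the posterior has exactly $N$ large clusters, whose balls form a minimal covering with an explicit limiting law.
2. For small fixed $\alpha$ there are again $N$ large clusters. The surplus mass is of exact order $n^{-1/2}$ and the marginal likelihood ratio is of exact order $n^{-N(\alpha+q)/2}$. The required bound on $\alpha$ does not depend on $\psi$ or on the size of the predictor space.
3. These orders hold for every $\alpha$ if and only if $N^*=N$. In particular, the insensitivity to $\alpha$ found by Ascolani (2026) extends to the lDP with one predictor and can fail with two.

Section 2 sets out the model and the covering numbers. Section 3 contains the main results, and Sect. 4 applies them to the line and the plane. Limitations are discussed in Sect. 5, and all proofs are in the Appendix.

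## 2 Local Dirichlet process mixtures and coverings

### 2.1 The model

Write $B(\gamma)=\{x\in\Re^p:|x-\gamma|<\psi\}$, where $|\cdot|$ is the Euclidean norm. Given $\alpha$, let $\Gamma_h\sim H$, $V_h\sim\mathrm{Beta}(1,\alpha)$ and $\beta_h\sim G_0$ be independent for $h\ge1$, and put $B_h=B(\Gamma_h)$. The lDP is

$$G_x=\sum_{h\ge1}w_h(x)\delta_{\beta_h},\qquad w_h(x)=V_h1_{B_h}(x)\prod_{l<h}\{1-V_l1_{B_l}(x)\}.\tag{1}$$

With $\phi$ the standard normal density and $z(x)\in\Re^q$ a vector of regressors, the mixture model is

$$f(y\mid x)=\sum_{h\ge1}w_h(x)\,\phi\{y-z(x)'\beta_h\}.\tag{2}$$

Under the true law $P_0$, the pairs $(x_i,y_i)$ are independent, $x_i\sim Q$, and $y_i=z(x_i)'\beta_0+e_i$ with $e_i$ standard normal and independent of $x_i$. We denote the prior by $\Pi$, the posterior by $\Pi_n$, and the likelihood ratio and marginal likelihood ratio by

$$\mathcal L_n=\prod_{i=1}^n\frac{f(y_i\mid x_i)}{\phi(e_i)},\qquad Z_n=\int\mathcal L_n\,d\Pi.\tag{3}$$

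A statement holds *with high posterior probability* if its posterior probability tends to one in $P_0$-probability.

**Condition 1** $Q$ has a bounded density and compact support $\mathcal X$. The support $\mathcal X'$ of $H$ contains $\mathcal X$.

**Condition 2** The function $z$ is bounded, and there are $C,c>0$ with $Q\{|z(x)'v|\le s\}\le Cs^c$ for all $s>0$ and unit vectors $v$. The measure $G_0$ has finite second moments and a bounded density $g_0$ that is continuous and positive at $\beta_0$.

Condition 2 holds for a normal $G_0$ with either $z=1$ or $z(x)=(1,x')'$.

### 2.2 Covering numbers

Unless another radius is given, a ball means a set $B(\gamma)$ with $\gamma\in\mathcal X'$.

**Definition 1** A *fractional covering* of a set is a finite family of balls $B(\gamma_j)$ with weights $\theta_j\ge0$ such that $\sum_j\theta_j1_{B(\gamma_j)}\ge1$ on that set. Its *size* is the number of balls and its *weight* is $\sum_j\theta_j$. We write $N=N(\psi)$ for the least number of balls covering $\mathcal X$, and $N^*=N^*(\psi)$ for the infimum of the weights of fractional coverings of $\mathcal X$.

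Thus $N^*$ is the value of the usual linear programming relaxation (Lovász 1975), and $1\le N^*\le N$. When $p=1$ we have $N^*=N$, because incidence matrices of points and intervals are totally unimodular (Schrijver 1986, Chap. 19).

**Condition 3** The functions $N$, $N^*$ and $\lfloor N^*\rfloor$ are right-continuous at $\psi$.

These functions are monotone, so only countably many radii are excluded. Conditions 1–3 are assumed throughout.

Call a member of a covering of $Y$ *essential* if it contains a point of $Y$ that lies in no other member. The next lemma says that each surplus ball makes only boundedly many balls inessential, however large $N$ is.

**Lemma 1** *Suppose that $Y\subset\mathcal X$ cannot be covered by fewer than $N$ balls. Then any covering of $Y$ by $N+k$ balls has at least $N-7^pk$ essential members, and at least $N-3k$ if $p=2$.*

## 3 Posterior coverings

### 3.1 Formulation

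**Definition 2** An index $h$ is *exposed* if $Q(B_h\setminus\bigcup_{l<h}B_l)>0$. Let $h_1<\dots<h_S$ be the exposed indices, and put $\gamma_j=\Gamma_{h_j}$, $U_j=\bigcup_{i\le j}B(\gamma_i)$ and $\mathcal C_j=U_j\setminus U_{j-1}$, with $U_0=\emptyset$.

For $Q$-almost every $x$ in the cell $\mathcal C_j$, the first component of $G_x$ has index $h_j$. The cells form a dead leaves tessellation in the sense of Matheron (see Bordenave et al. 2006). Their number $S$ is finite almost surely, and Condition 3 gives $S\ge N$. The prior law of $\gamma=(\gamma_1,\dots,\gamma_S)$, restricted to the event $S=N$, is

$$\nu(d\gamma)=1\{Q(U_N)=1\}\prod_{j=1}^N\frac{H(d\gamma_j)}{H\{g:Q(B(g)\setminus U_{j-1})>0\}}.\tag{4}$$

Its total mass $\|\nu\|$ is positive, since a covering of a compact set by open balls survives small displacements of the centers.

We call subject $i$ a *stray* if $x_i\in\mathcal C_j$ but $i$ is allocated to a component other than $h_j$. If there are $o(n)$ strays, the large clusters are the cells.

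### 3.2 Random precision

Chung and Dunson (2011) give $\alpha$ a gamma prior, and we begin with that case. For $\gamma$ with $S=N$, define

$$M_j=\int_{\mathcal C_j}zz'\,dQ,\qquad \xi_{nj}=\frac1{\sqrt n}\sum_{i=1}^n1_{\mathcal C_j}(x_i)z(x_i)e_i,$$

$$W_n(\gamma)=\prod_{j=1}^N\frac{(2\pi)^{q/2}g_0(\beta_0)}{(\det M_j)^{1/2}}\exp\left(\tfrac12\xi_{nj}'M_j^{-1}\xi_{nj}\right).\tag{5}$$

**Theorem 1** *Let $\alpha$ have a gamma prior with shape $a$ and rate $b$.*

*(i) For every $\delta>0$, with high posterior probability $S=N$, $\max_j(1-V_{h_j})\le\delta/\sqrt n$, and there are at most $\delta\sqrt n$ strays.*

*(ii) Put $u_j=\sqrt n(\beta_{h_j}-\beta_0)$. The posterior law of $(\gamma,u_1,\dots,u_S)$ is within $o_P(1)$ in total variation of the following law: $\gamma$ has distribution proportional to $W_n(\gamma)\nu(d\gamma)$, and given $\gamma$ the $u_j$ are independent $\mathcal N_q(M_j^{-1}\xi_{nj},M_j^{-1})$.*

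*(iii) The marginal likelihood ratio satisfies*

$$Z_n=n^{-qN/2}\left(\frac{2b}{N\log n}\right)^a\left\{\int W_n\,d\nu+o_P(1)\right\}.$$

The proof shows that $\sup_\gamma|\log W_n(\gamma)|=O_P(1)$. Hence the data eliminate all non-minimal coverings, but reweight the minimal ones only by a bounded random factor. The limiting number of large clusters depends on $Q$ and $H$ only through their supports.

Part (iii) also bears on the suggestion of Chung and Dunson (2011) that $\psi$ be learned. Under a prior on finitely many radii satisfying Condition 3, the posterior concentrates on those with the least covering number and does not choose among them.

### 3.3 Small fixed precision

Put $\kappa=0$ if $N^*=N$. Otherwise put $\kappa=3$ if $p=2$ and $\kappa=7^p$ if $p\ge3$.

**Theorem 2** *Let $\alpha$ be fixed with $2\kappa\alpha<q$. Then*

$$\log Z_n=-\tfrac12N(\alpha+q)\log n+O_P(1).$$

*For every $R_n\to\infty$, with high posterior probability $S=N$, there are at most $R_n\sqrt n$ strays, and*

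$$\sqrt n\,|\beta_{h_j}-\beta_0|\le R_n,\qquad R_n^{-1}\le\sqrt n\,(1-V_{h_j})\le R_n,\qquad j=1,\dots,N.$$

An informal count explains why $\alpha$ matters. At each $x$, components near $\beta_0$ must use up all but about $n^{-1/2}$ of the stick. Placing an atom within $n^{-1/2}$ of $\beta_0$ has prior probability of order $n^{-q/2}$, and $1-V_h\le n^{-\theta_h/2}$ has probability $n^{-\alpha\theta_h/2}$. Leftover fractions multiply where balls overlap, so the $\theta_h$ need only form a fractional covering. Extra balls may therefore save on sticks what they cost in atoms. Lemma 1 limits this saving.

### 3.4 Large fixed precision

Taking the infimum over fractional coverings of $\mathcal X$, define

$$\lambda=\lambda(\alpha)=\inf(\alpha\times\text{weight}+q\times\text{size}).\tag{6}$$

Then $\lambda\le N(\alpha+q)$, and $\lambda/\alpha\downarrow N^*$ as $\alpha\to\infty$. Put $L=\frac12\log n$ and $t_h=-\log(1-V_h)$. Let $\theta_h=t_h/L$ if $h\le L^2$ and $t_h>\sqrt L$, and let $\theta_h=0$ otherwise. The truncation discards sticks of ordinary size: under the prior, all $\theta_h$ vanish with probability tending to one.

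**Theorem 3** *Fix any $\alpha>0$ and $\delta>0$.*

*(i) With $P_0$-probability tending to one, $n^{-\lambda/2-\delta}\le Z_n\le n^{-(\alpha N^*+qN)/2+\delta}$.*

*(ii) With high posterior probability,*

$$Q\Big\{x:\sum_h\theta_h1_{B_h}(x)\ge1-\delta\Big\}\ge1-\delta\qquad\text{and}\qquad\sum_h\theta_h\le\frac\lambda\alpha+\delta.$$

*(iii) With high posterior probability, every set $I$ of $N$ indices satisfies*

$$\int\sum_{h\notin I}w_h\,dQ\ \ge\ n^{-\lambda/(2\alpha N)-\delta}.$$

For large $\alpha$, part (ii) says that a single posterior draw encodes a nearly optimal fractional covering. The exponent $\lambda/(2\alpha N)$ in (iii) tends to $N^*/(2N)$. If $N^*<N$, the surplus mass is therefore larger than $n^{-1/2}$ by a power of $n$ once $\alpha$ is large. Together with the case $\kappa=0$ of Theorem 2, this gives the following characterization.

**Corollary 1** *The conclusions of Theorem 2 hold for every $\alpha>0$ if and only if $N^*=N$.*

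## 4 Examples

### 4.1 One predictor

Let $\mathcal X=[0,2\psi N-s]$ with $0<s<2\psi$. Theorem 1 applies, and Theorem 2 applies for every $\alpha$. The $N$ cells are intervals of length at most $2\psi$. Counting from both ends shows that the $k$th boundary between large clusters lies in $[2\psi k-s,\,2\psi k]$. For small $s$, all boundaries are pinned close to a lattice.

Now let the predictors range over an extra strip of width $\psi$ at each end, keeping the same prior, with $\mathcal X'$ large enough for both designs. The boundaries then lie in $[2\psi k-\psi-s,\,2\psi k-\psi]$. The pattern has shifted by half a cluster everywhere, however far from the ends. The posterior partition is therefore not local.

### 4.2 Two predictors

A simple integrality gap arises when $\mathcal X$ consists of three tiny discs at the corners of an equilateral triangle of side $1.9\psi$, and $\mathcal X'$ also contains the triangle. A ball can cover any two of the discs but cannot meet all three, so $N=2$ and $N^*=3/2$. The surplus mass is of order $n^{-1/2}$ for $\alpha<q/6$. Since $\lambda\le3\alpha/2+3q$, it is polynomially larger for $\alpha>6q$.

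For convex regions, the results combine with the classical asymptotic optimality of the hexagonal covering (Kershner 1939; see Gruber 2001 for stability).

**Corollary 2** *Let $p=2$, let $\mathcal X$ be convex with area $|\mathcal X|$, and let $\delta>0$. The following hold for all sufficiently small $\psi$ satisfying Condition 3.*

*(i) Suppose that $\alpha$ has a gamma prior or is fixed below $q/6$. With high posterior probability, $S$ is within a factor $1\pm\delta$ of $2|\mathcal X|/(3\sqrt3\psi^2)$. Moreover, all of $\mathcal X$ except an area $\delta$ is covered by Delaunay triangles of $\gamma$ whose sides are all within $\delta\psi$ of $\sqrt3\psi$.*

*(ii) Suppose that $\alpha\ge10^4q$ is fixed. With high posterior probability, the mass outside any $N$ components is at least $n^{-0.49}$.*

The locations are independent under the prior, yet those of the large clusters form a nearly hexagonal pattern under the posterior. Its spacing is the same where subjects are dense and where they are sparse.

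## 5 Discussion

The lDP has been proposed as a tool for predictor-dependent clustering. Our results describe what it reports for homogeneous data. The clusters can be sharply defined and regularly spaced while reflecting only $\psi$ and the shape of the predictor space. Posterior certainty about a cluster boundary is thus not, by itself, evidence that the regression changes there.

The analysis has several limits. It treats the untruncated process with known error variance and fixed $G_0$, and takes $n\to\infty$ with $\psi$ fixed. Radii at which $N$ jumps are excluded. The value $\psi=0.05$ on $[0,1]$ used by Chung and Dunson (2011) is one of them: slightly smaller radii give eleven large clusters and slightly larger radii give ten. When $N^*<N$, we have established different regimes for small and large $\alpha$, but have not shown that a single critical value separates them. It also remains open whether the number of large clusters exceeds $N$ in the second regime.

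## Appendix

**Proof of Lemma 1** Choose a maximal pairwise disjoint family of inessential members. Deleting it leaves a covering, so it has at most $k$ members. By maximality, every inessential ball lies in one of the concentric balls of radius $3\psi$. A maximal $\psi$-separated subset of the intersection of $\mathcal X$ with such a ball has at most $7^p$ points, by comparison of volumes, and the $\psi$-balls around these points cover the intersection. Thus the essential members and $7^pk$ further balls cover $Y$, which gives the first claim.

For $p=2$ we use the Delaunay coloring idea from the theory of geometric hypergraphs (Smorodinsky 2007). Choose a finite $Y_0\subset Y$ showing every pattern of membership that occurs in $Y$. Shrink the radius slightly and then perturb the centers, preserving these patterns, so that the centers are in general position and no two are equidistant from a point of $Y_0$. The Delaunay graph of the centers is planar, and hence has a proper four-coloring (Robertson et al. 1997).

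A point of $Y_0$ that lies in at least two balls lies in those of its two nearest centers. These centers are Delaunay neighbors, because some closed disc contains them and no other center. Deleting the inessential members of one color therefore leaves a covering of $Y_0$, and the corresponding original balls cover $Y$. Each color thus has at most $k$ inessential members, leaving at least $N+k-4k$ essential ones. □

**Preliminaries** We follow the usual scheme of tests and prior mass (Ghosal et al. 2000), and the main work is the prior mass bound. By translation, take $\beta_0=0$. The variables $\alpha t_h$ are independent standard exponentials, independent of $\alpha$. A subscript $\alpha$ denotes conditioning on $\alpha$ under the prior. Constants $C,c>0$ may change from line to line. Up to the end of the proof of Lemma 3, they do not depend on $\alpha$, $n$, or the variables $m$ and $\epsilon$ introduced below.

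By Condition 3, fix $\psi'>\psi$ with $N(\psi')=N$, and with $N^*(\psi')=N$ if $N^*=N$. By compactness, fix $\eta>0$ such that $Q\{x':|x'-x|<\psi'-\psi\}\ge\eta$ for all $x\in\mathcal X$. Enlarging radii from $\psi$ to $\psi'$ gives the following fact.

> (F) If $Y\subset\mathcal X$ and $Q(Y)>1-\eta$, every covering of $Y$ has at least $N$ members, and every fractional covering of $Y$ has weight at least $N^*(\psi')$.

In particular, any $N-1$ balls leave $Q$-mass at least $\eta$ uncovered. Hence $S\ge N$, and $Q(\mathcal C_j)\ge\eta$ when $S=N$.

Applying Condition 2 with $Cs^c=Q(D)/2$ gives, for every Borel set $D$,

$$\int_D\min\{1,(z'\beta)^2\}\,dQ\ge cQ(D)^C\min(1,|\beta|^2).\tag{7}$$

In particular, the eigenvalues of $\int_Dzz'\,dQ$ are at least $cQ(D)^C$.

With $D$ ranging over half-open boxes, define

$$\rho=\max\left[\int\sum_hw_h\{1-e^{-(z'\beta_h)^2/4}\}\,dQ,\ \ \sup_D\Big|\int_Dz\sum_hw_h\sin(z'\beta_h)\,dQ\Big|\right].\tag{8}$$

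This is the supremum of the norms of the expectations, under $Q(dx)f(y\mid x)dy$, of the functions $1-\sqrt2e^{-y^2/2}$ and $e^{1/2}1_D(x)z(x)\sin y$. All these expectations vanish under $P_0$. Let $\hat\rho$ be the corresponding supremum of sample means.

The functions are bounded and boxes form a VC class, so $E|\hat\rho-\rho|\le Cn^{-1/2}$ uniformly over sampling laws (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The bounded differences inequality then gives $\Pr(\sqrt n|\hat\rho-\rho|\ge r)\le e^{-cr^2}$ for $r\ge C$. For large $r$, the event $\mathcal T_r=\{\sqrt n\hat\rho<r/2\}$ therefore has $P_0(\mathcal T_r)\ge1-e^{-cr^2}$. By Fubini's theorem, every parameter set $\mathcal A$ satisfies

$$E_0\Big(1_{\mathcal T_r}\int_{\mathcal A}\mathcal L_n\,d\Pi\Big)\le\Pi(\mathcal A,\ \sqrt n\rho\le r)+\int_{\sqrt n\rho>r}e^{-cn\rho^2}\,d\Pi.\tag{9}$$

**The structure of the event $\rho\le\epsilon$** Let $0<\epsilon\le1$. We describe this event in four steps.

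*Step 1: reduction to finitely many indices.* Fix $r_*\in(0,1)$ with $G_0(|\beta|\ge r_*)>0$. Call $h$ a *probe* if $\alpha t_h\ge1$ and $|\beta_h|\ge r_*$. Cover $\mathcal X$ by finitely many open balls $O_i$ of radius $\psi/2$ centered in $\mathcal X$. Then $H(O_i)>0$, and $\Gamma_h\in O_i$ implies $O_i\subset B_h$.

Let $m_*$ be the least integer $m\ge\max(2,\alpha)$ such that each $O_i$ contains the location of a probe $h\le m$. For a set $I$ of indices, let $\Omega(m,I)$ be the event that $m-1<\max(2,\alpha)$ or that some $O_i$ contains the location of no probe in $\{1,\dots,m-1\}\setminus I$. This event involves no variable with index in $I$, and

$$\{m_*\ge m\}\subset\Omega(m,I),\qquad\Pi_\alpha\{\Omega(m,I)\}\le Ce^{-c(m-\alpha-|I|)}.\tag{10}$$

*Step 2: depths.* Fix $m\ge2$, and divide $\Re^p$ into half-open cubes of side $c_0/m$. Call a cube *clean* if it has $Q$-mass at least $(c_0/m)^{p+1}$ and meets none of the boundaries of $B_1,\dots,B_m$. The other cubes have total mass at most $Cc_0$. For a small constant $c_0$, the part $Y$ of $\mathcal X$ lying in clean cubes thus has $Q(Y)>1-\eta$. The functions $w_1,\dots,w_m$ are constant on each clean cube.

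Call $h\le m$ *thick* if $t_h\ge1/m$ and $B_h$ meets $Y$. Its *depth* is

$$s_h=\min_{x\in B_h\cap Y}\ \sum_{l<h,\ l\text{ thick}}t_l1_{B_l}(x).$$

Let $D_h$ be the first clean cube, in a fixed enumeration, on which the minimum is attained. The indices that are not thick contribute at most 1 to $\sum_{l\le m}t_l1_{B_l}$ on $Y$. Hence $w_h\ge e^{-s_h}/(2em)$ on $D_h$. By (7) and (8), there is a constant $C_0$ with $\rho\ge m^{-C_0}e^{-s_h}\min(1,|\beta_h|^2)$.

Put $\ell=\log(1/\epsilon)-A\log m$ for a constant $A>C_0$. If $\rho\le\epsilon$, every thick $h$ with $s_h<\ell$ satisfies

$$|\beta_h|\le r_h:=m^{(C_0-A)/2}e^{-(\ell-s_h)/2}.\tag{11}$$

Fix $A$ so large that, for all $m\ge2$ and $s_h<\ell$,

$$r_h<r_*,\qquad r_h\sup|z|\le1,\qquad G_0(|\beta|\le r_h)\le m^{-1}e^{-q(\ell-s_h)/2}.$$

*Step 3: a covering at every level.* Call $(\Gamma_h,V_h)_{h\le m}$ *saturated* if $\ell>0$ and $\sum_{h\text{ thick}}t_h1_{B_h}\ge\ell$ on $Y$. This holds whenever $\ell>0$, $\rho\le\epsilon$ and $m_*=m$. Indeed, each $x\in Y$ then lies in $B_h$ for a probe $h\le m$. This probe is thick because $m\ge\alpha$, and (11) forces $s_h\ge\ell$.

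For a saturated configuration, let $\mathcal F(u)=\{h\text{ thick}:s_h<u\}$. Then

$$\sum_{h\in\mathcal F(u)}t_h1_{B_h}\ge u\quad\text{on }Y,\qquad0<u\le\ell.\tag{12}$$

To see this at $x$, add the $t_h$ of the thick balls containing $x$, in order, until the sum first reaches $u$. Every index used has $s_h<u$.

The thick balls of depth zero cover $Y$, so by (F) there are at least $N$ of them. Let $J$ consist of the first $N$ such indices, and put

$$F=\mathcal F(\ell)\setminus J,\qquad k(u)=|\mathcal F(u)|-N,\qquad\omega=\sum_{h\in F}(\ell-s_h)=\int_0^\ell k(u)\,du.$$

These objects depend only on $(\Gamma_h,V_h)_{h\le m}$.

*Step 4: the atoms indexed by $J$.* For $h\in J$, let $\Theta_h(\beta)=\int_{D_h}w_hz\sin(z'\beta)\,dQ$. On $|\beta|\le r_h$ its Jacobian is symmetric, with eigenvalues at least $m^{-C}$ by (7). Hence $|\Theta_h(\beta)-\Theta_h(\tilde\beta)|\ge m^{-C}|\beta-\tilde\beta|$ on that ball. If $\rho\le\epsilon$, then

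$$|\beta_h|\le r_h\quad\text{and}\quad\Big|\Theta_h(\beta_h)+\int_{D_h}z\sum_{l\ne h}w_l\sin(z'\beta_l)\,dQ\Big|\le\epsilon,\qquad h\in J.\tag{13}$$

Given all other variables, the constraint for $h$ confines $\beta_h$ to a set of diameter at most $2m^C\epsilon$. Since $s_h=0$, it involves no $\beta_l$ with $l\in J$ and $l<h$. Integrating out the $\beta_h$, $h\in J$, in increasing order of $h$ gives

$$\Pi\{(13)\text{ holds}\mid\text{all variables except }(\beta_h)_{h\in J}\}\le(m^C\epsilon)^{qN}.\tag{14}$$

**Lemma 2** *Let $\ell>0$. Suppose that $\Phi\ge0$ is a function of $(\Gamma_h,V_h)_{h\le m}$, and that $f_1,f_2\ge0$ satisfy*

$$\Phi e^{-q\omega/2}\le\prod_{h\in J}f_1(t_h)\prod_{h\in F}f_2(t_h)$$

*for all saturated configurations. Then*

$$E_\alpha(\Phi;\ \rho\le\epsilon,\ m_*=m)\le m^Ce^{-c(m-\alpha)}\epsilon^{qN}\{E_\alpha f_1(t_1)\}^N\exp\{CE_\alpha f_2(t_1)\}.$$

**Proof of Lemma 2** Fix values $J_0,F_0$ of $J,F$. The event in question implies saturation, (13), the bounds (11) on $F_0$, and $\Omega(m,J_0\cup F_0)$. Integrating out the atoms in $J_0$, and then those in $F_0$, gives a factor of at most $(m^C\epsilon)^{qN}m^{-|F_0|}e^{-q\omega/2}$.

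Now apply the hypothesis. The resulting product is independent of $\Omega(m,J_0\cup F_0)$. By (10), the contribution of $(J_0,F_0)$ is at most

$$m^Ce^{-c(m-\alpha)}\epsilon^{qN}\{E_\alpha f_1(t_1)\}^N\{e^cE_\alpha f_2(t_1)/m\}^{|F_0|}.$$

Sum over the at most $m^N$ choices of $J_0$, and use $\sum_{F_0}(v/m)^{|F_0|}\le e^v$ for $v\ge0$. □

Define

$$\mathcal R(s,v)=\{S=N,\ \ |\beta_{h_j}|\le s\text{ and }1-V_{h_j}\le v\text{ for all }j\},\qquad\mathcal R(s)=\mathcal R(s,s).$$

**Lemma 3** *(a) If $0<\alpha'<\alpha_1$, there is $C'$ such that, for all $\alpha\ge\alpha_1$ and $\epsilon\le1$,*

$$\Pi_\alpha(\rho\le\epsilon)\le C'(1+\alpha)^{C'}\epsilon^{qN+\alpha'N^*(\psi')}.$$

*(b) If $2\kappa\alpha_1<q$, there is $C'$ such that $\Pi_\alpha(\rho\le\epsilon)\le C'\epsilon^{N(\alpha+q)}$ for all $\alpha\le\alpha_1$ and $\epsilon\le1$. Moreover,*

$$\lim_{R\to\infty}\limsup_{\epsilon\to0}\ \sup_{\alpha\le\alpha_1}\epsilon^{-N(\alpha+q)}\,\Pi_\alpha\{\rho\le\epsilon,\ \mathcal R(R\epsilon)^c\}=0.$$

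**Proof of Lemma 3** We sum over the values $m\ge\max(2,\alpha)$ of $m_*$. Those with $\ell\le0$ have $m^A\epsilon\ge1$. By (10), for every $k$ they contribute at most $C_k(1+\alpha)^{C_k}\epsilon^k$, so they can be ignored.

For (a), (12) and (F) give $\sum_{h\in J\cup F}t_h\ge N^*(\psi')\ell$. Apply Lemma 2 with $\Phi=\exp\{\alpha'N^*(\psi')\ell\}$ and $f_1(t)=f_2(t)=e^{\alpha't}$, whose mean is at most $\alpha_1/(\alpha_1-\alpha')$. Summing over $m$ proves (a).

For (b), put $\Delta=\sum_{h\in J}(\ell-t_h)_+$. We claim that every saturated configuration satisfies

$$\max_{h\in J}(\ell-t_h)_+\le\omega,\qquad\Delta\le\kappa\omega+\sum_{h\in F}t_h.\tag{15}$$

By (12), an essential member of the covering $\mathcal F(u)$ has $t_h\ge u$. The function $k$ is non-decreasing and integer valued, so it vanishes for $0<u<\ell-\omega$. For such $u$ we have $\mathcal F(u)=J$, and all its members are essential by (F). This proves the first inequality.

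The second follows from

$$\sum_{h\in J\cup F}\min(t_h,\ell)\ge N\ell-\kappa\omega.$$

If $N^*=N$, this holds by (F), because the weights $\min(t_h,\ell)/\ell$ give a fractional covering of $Y$. Otherwise Lemma 1 gives $\#\{h\in J\cup F:t_h\ge u\}\ge N-\kappa k(u)$, and we integrate over $0<u<\ell$.

Choose $\zeta>0$ with $\kappa\alpha_1+(2N+1)\zeta\le q/2$, and put $\bar\alpha=(\alpha-\zeta)_+$. By (15),

$$(q/2-\zeta)\omega\ge2\zeta\Delta+\bar\alpha\Big(\Delta-\sum_{h\in F}t_h\Big)\ge(\alpha+\zeta)\Delta-\bar\alpha\sum_{h\in F}t_h.$$

Lemma 2 therefore applies with $\Phi=e^{\zeta\omega}$, $f_1(t)=e^{-(\alpha+\zeta)(\ell-t)_+}$ and $f_2(t)=e^{\bar\alpha t}$. Direct integration gives $E_\alpha f_1(t_1)\le(1+\alpha/\zeta)e^{-\alpha\ell}$ and $E_\alpha f_2(t_1)\le1+\alpha/\zeta$. Hence, uniformly in $\alpha\le\alpha_1$,

$$E_\alpha(e^{\zeta\omega};\ \rho\le\epsilon,\ m_*=m)\le C'e^{-cm}\epsilon^{N(\alpha+q)}.\tag{16}$$

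Summing over $m$ proves the first assertion of (b).

For the second, (16) shows that large values of $m_*$ or $\omega$ contribute an arbitrarily small multiple of $\epsilon^{N(\alpha+q)}$. We may thus restrict attention to $\rho\le\epsilon$, $m_*=m$, $J=J_0$ and $\omega\le\omega_0$, with $m,J_0,\omega_0$ fixed. By (15), $1-V_h\le R_1\epsilon$ for $h\in J_0$, where $R_1=m^Ae^{\omega_0}$.

Suppose first that $J_0$ is the set of exposed indices, and let $h\in J_0$. At almost every point of $D_h$ the first covering ball is exposed. It must be $B_h$, because no earlier member of $J_0$ meets $D_h$. Thus $\sum_{l\ne h}w_l\le R_1\epsilon$ almost everywhere on $D_h$, and (13) gives $|\Theta_h(\beta_h)|\le(1+R_1\sup|z|)\epsilon$. Since $\Theta_h(0)=0$, the event $\mathcal R(R\epsilon)$ occurs for a large constant $R$.

Otherwise, since $S\ge N$, there is a first exposed index $h_j\notin J_0$. Then

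$$\rho\ge\chi:=(1-e^{-\alpha t_{h_j}/\alpha_1})\int_{\mathcal C_j}\{1-e^{-(z'\beta_{h_j})^2/4}\}\,dQ.$$

Set $\chi=\infty$ if no such index exists. The variable $\chi$ is almost surely positive, its law is free of $\alpha$, and it does not involve $(V_h,\beta_h)_{h\in J_0}$. Using (14) and then integrating out the sticks in $J_0$, this case has probability at most

$$(m^C\epsilon)^{qN}(R_1\epsilon)^{N\alpha}\,\Pi(\chi\le\epsilon)=o(\epsilon^{N(\alpha+q)}),$$

uniformly in $\alpha\le\alpha_1$. □

**Common steps for Theorems 1 and 2** For Theorem 1 take any $\alpha_1>0$ with $2\kappa\alpha_1<q$, and for Theorem 2 take $\alpha_1=\alpha$. Let $\sigma(\epsilon)$ be the prior mean of $\epsilon^{N(\alpha+q)}$. Under the gamma prior,

$$\sigma(\epsilon)=\epsilon^{qN}\{1+N\log(1/\epsilon)/b\}^{-a},$$

and by Lemma 3(a) the values $\alpha>\alpha_1$ contribute $o\{\sigma(\epsilon)\}$ to $\Pi(\rho\le\epsilon)$.

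In both cases $\sigma(1)=1$ and $\sigma(r\epsilon)\le Cr^C\sigma(\epsilon)$ for $1\le r\le1/\epsilon$. Lemma 3 thus gives $\Pi(\rho\le r\epsilon)\le Cr^C\sigma(\epsilon)$ for all $r\ge1$.

From now on $\epsilon=n^{-1/2}$ and $\sigma_n=\sigma(\epsilon)$. For integer $r$, the last term of (9) is at most $C\sigma_n\sum_{j\ge r}(j+1)^Ce^{-cj^2}$. Apply (9) to $\mathcal R(R\epsilon)^c$, use Lemma 3(b), and let $n$, $R$ and $r$ tend to infinity in that order. This gives, for every $\delta>0$,

$$\lim_{R\to\infty}\limsup_{n\to\infty}P_0\Big\{\int_{\mathcal R(R\epsilon)^c}\mathcal L_n\,d\Pi>\delta\sigma_n\Big\}=0.\tag{17}$$

Exposure depends on the locations alone. Therefore

$$\Pi_\alpha\{\mathcal R(s,v)\}=\|\nu\|\,G_0(|\beta|\le s)^N\,v^{N\alpha},\qquad v\le1.\tag{18}$$

On $S=N$, let $f^\circ(y\mid x)=\phi\{y-z(x)'\beta_{h_j}\}$ for $x\in\mathcal C_j$. Its likelihood ratio is

$$\mathcal L_n^\circ=\prod_{j=1}^N\exp\left(u_j'\xi_{nj}-\tfrac12u_j'M_{nj}u_j\right),$$

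where $M_{nj}$ is the sample version of $M_j$. The cells are Boolean combinations of at most $N$ balls, so they belong to a VC class. The maximal inequality used for (9) gives $\xi_{nj}=O_P(1)$ and $M_{nj}-M_j=o_P(1)$, uniformly in $\gamma$. By (7) and $Q(\mathcal C_j)\ge\eta$, the eigenvalues of $M_j$ lie in $[c,C]$.

We next compare $\mathcal L_n$ with $\mathcal L_n^\circ$ on $\mathcal R(1)\cap\{\alpha\le\alpha_1\}$. For almost every $x\in\mathcal C_j$, Minkowski's inequality gives

$$\Big\|\frac f{f^\circ}-1\Big\|_{L^2\{f^\circ(\cdot\mid x)\}}\le\sum_{h>h_j}w_h(x)\,e^{\{z(x)'(\beta_h-\beta_{h_j})\}^2/2}\le(1-V_{h_j})\,\Xi,\tag{19}$$

where, with the sums below restricted to unexposed indices,

$$\Xi=C+C\sum_he^{C|\beta_h|^2}\sup_{x\in\mathcal X}\exp\Big\{-\frac1{\alpha_1}\sum_{l<h}\alpha t_l1_{B_l}(x)\Big\}.$$

The supremum decays exponentially in $h$, by the strong law applied to the locations in each $O_i$. Also $|\beta_h|^2=o(h)$ almost surely, by Condition 2. So $\Xi$ is finite almost surely. Its law given $\alpha$ and $\mathcal R(s,v)$ is simply its law given $S=N$. Squared Hellinger distance is at most the $\chi^2$ divergence and is subadditive over products, so

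$$E_0|\mathcal L_n-\mathcal L_n^\circ|\le2\min\Big\{1,\ \sqrt n\max_j(1-V_{h_j})\,\Xi\Big\}.\tag{20}$$

Finally, let $\Pr$ denote the joint law of parameters, allocations and data under the model, with $x_i\sim Q$. Every event $\mathcal A$ satisfies $E_0\{Z_n\Pi_n(\mathcal A)\}=\Pr(\mathcal A)$. With (17), this yields the following principle.

> (P) If $\sigma_n/Z_n=O_P(1)$ and $\Pr\{\mathcal A_n\mid\mathcal R(R\epsilon)\}\to0$ for every fixed $R$, then $\Pi_n(\mathcal A_n)\to0$ in probability.

**Proof of Theorem 1** Condition on $\mathcal R(R\epsilon)$ with $R$ fixed. By (18), $\alpha$ is then gamma with shape $a$ and rate $b+N\log\{1/(R\epsilon)\}$. Given $\alpha$, each $(1-V_{h_j})/(R\epsilon)$ has distribution function $v^\alpha$ on $[0,1]$. Hence $\alpha$ and $\sqrt n\max_j(1-V_{h_j})$ both tend to zero in conditional probability. By (18) and (20),

$$E_0\int_{\mathcal R(R\epsilon)}|\mathcal L_n-\mathcal L_n^\circ|\,d\Pi=o(\sigma_n).$$

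The image of the measure $\sigma_n^{-1}1_{\mathcal R(R\epsilon)}\mathcal L_n^\circ\,d\Pi$ under $(\gamma,u)$ is

$$\frac{E(R\epsilon)^{N\alpha}}{E\epsilon^{N\alpha}}\ \nu(d\gamma)\prod_{j=1}^N1(|u_j|\le R)\,g_0(\epsilon u_j)\exp\left(u_j'\xi_{nj}-\tfrac12u_j'M_{nj}u_j\right)du_j,$$

and the leading ratio tends to one. Let $n\to\infty$ and then $R\to\infty$, using (17) and the uniform bounds on $\xi_{nj}$, $M_{nj}$ and $M_j$. The image of $\sigma_n^{-1}\mathcal L_n\,d\Pi$ is then within $o_P(1)$ in total variation of

$$\nu(d\gamma)\prod_{j=1}^Ng_0(0)\exp\left(u_j'\xi_{nj}-\tfrac12u_j'M_ju_j\right)du_j.$$

This measure has mass $\int W_n\,d\nu\ge c>0$. Comparing masses proves (iii), and normalizing proves (ii).

Given the parameters, the expected number of strays is at most $n\max_j(1-V_{h_j})$. Part (i) now follows from (P) and Markov's inequality. □

**Proof of Theorem 2** By (17), (18) and $E_0\mathcal L_n=1$, we have $Z_n=O_P(\sigma_n)$.

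For the reverse bound, let $\mathcal R'=\mathcal R(\epsilon,r\epsilon)$ with $0<r<1$. On $\mathcal R'$ we have $\mathcal L_n^\circ\ge e^{-X_n}$, where $X_n=O_P(1)$ depends only on the data. By (20),

$$E_0\int_{\mathcal R'}|\mathcal L_n-\mathcal L_n^\circ|\,d\Pi\le d(r)^2\,\Pi(\mathcal R'),$$

where $d(r)$ is free of $n$ and tends to zero with $r$. Thus $Z_n\ge\{e^{-X_n}-d(r)\}\Pi(\mathcal R')$ with probability at least $1-d(r)$. Since $\Pi(\mathcal R')\ge cr^{N\alpha}\sigma_n$, it follows that $\sigma_n/Z_n=O_P(1)$.

Given $\mathcal R(R\epsilon)$, the probability that some $1-V_{h_j}$ is below $\epsilon/R_n$ is at most $N(RR_n)^{-\alpha}$. The probability of more than $R_n\sqrt n$ strays is at most $R/R_n$. The remaining assertions follow from (P). □

**Proof of Theorem 3** (i) Fix a fractional covering of $\mathcal X$ with centers $\gamma_1^0,\dots,\gamma_k^0$ and weights $\theta_1^0,\dots,\theta_k^0$. By compactness, it remains a fractional covering when the centers move by less than some $r>0$. Put $v=\epsilon/L$, and let $\mathcal A$ be the event that

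$$|\Gamma_h-\gamma_h^0|<r,\qquad|\beta_h|\le v,\qquad1-V_h\le v^{\theta_h^0},\qquad h\le k.$$

Then $\Pi(\mathcal A)\ge cv^{\alpha\sum_h\theta_h^0+qk}$. On $\mathcal A$ we have $\prod_{h\le k}(1-V_h1_{B_h})\le v$ throughout $\mathcal X$. The argument for (19) gives $\|f/\phi-1\|_{L^2(\phi)}\le v\Xi'$ at every $x\in\mathcal X$, where $\Xi'$ is finite and involves only indices above $k$. As $\sqrt nv\to0$, we obtain $E_0\int_{\mathcal A}|\mathcal L_n-1|\,d\Pi=o\{\Pi(\mathcal A)\}$. Hence $Z_n\ge\{1-o_P(1)\}\Pi(\mathcal A)$, and optimizing the covering gives the lower bound.

For the upper bound, use (9) with $r=L$ and Lemma 3(a) with $\alpha_1=\alpha$. Take $\alpha'$ close to $\alpha$ and $\psi'$ close to $\psi$, and apply Condition 3.

(ii) By the lower bound in (i), parameter sets of prior mass $O(\epsilon^{\lambda+c})$ have vanishing posterior probability. By (9), so does $\{\rho>L\epsilon\}$. For $0<\alpha'<\alpha$,

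$$E_\alpha\exp\Big(\alpha'L\sum_h\theta_h\Big)\le\Big\{1+\frac\alpha{\alpha-\alpha'}e^{-(\alpha-\alpha')\sqrt L}\Big\}^{L^2}\to1.$$

The prior mass of $\sum_h\theta_h>\lambda/\alpha+\delta$ is therefore $O\{\epsilon^{\alpha'(\lambda/\alpha+\delta)}\}$. Taking $\alpha'$ close to $\alpha$ proves the bound on the total weight.

By (10), $\Pi(m_*>L^2)\le Ce^{-cL^2}$. The prior probability that more than $L^{1/3}$ indices $h\le L^2$ have $|\beta_h|\le e^{-L^{3/4}}$ is at most $(CL^2e^{-qL^{3/4}})^{L^{1/3}}$ for large $n$. Both bounds are smaller than every power of $\epsilon$, so these events can be discarded.

Take $\eta\le\delta$, and apply Steps 2 and 3 with $m=m_*$ and with $L\epsilon$ in place of $\epsilon$. Then $\ell=L-O(\log L)$. For $u=\ell-2L^{3/4}$, (11) shows that $\mathcal F(u)$ has at most $L^{1/3}$ members. Removing those with $t_h\le\sqrt L$ from (12) leaves

$$L\sum_h\theta_h1_{B_h}\ge u-L^{5/6}=\{1-o(1)\}L$$

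on $Y$, and $Q(Y)>1-\delta$.

(iii) As in the truncation bound of Chung and Dunson (2011, Theorem 4),

$$E_\alpha\sum_{h>k}w_h(x)=\Big[1-\frac{H\{B(x)\}}{\alpha+1}\Big]^k\le e^{-ck}.$$

We may therefore also assume that $\int\sum_{h>L^2}w_h\,dQ<\eta/2$.

Suppose that $I$ violates (iii), and let $h\in I$. By (F), the set not covered by the other $N-1$ balls of $I$ has mass at least $\eta$. On this set $\sum_{l\notin I}w_l=1-w_h\ge1-V_h$. It follows that

$$\int w_h\,dQ\ge\eta-o(1),\qquad1-V_h\le\eta^{-1}\epsilon^{\lambda/(\alpha N)+2\delta}.$$

Hence $h\le L^2$ and $\theta_h\ge\lambda/(\alpha N)+2\delta-o(1)$. Summing over $I$ contradicts (ii). □

**Proof of Corollary 2** The geometric argument for (i) is classical. Here $o(1)$ refers to $\psi\to0$. Put $A_0=3\sqrt3\psi^2/4$, the largest area of a triangle in a disc of radius $\psi$. Take a hexagonal lattice with covering radius just below $\psi$, and project its points within $\psi$ of $\mathcal X$ onto $\mathcal X$. This gives a covering, so $2NA_0\le|\mathcal X|+o(1)$.

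If $S=N$, the closed balls around the $\gamma_j$ cover $\mathcal X$. Let $\mathcal X_0$ be the set of points of $\mathcal X$ more than $2\psi$ from its boundary. No point of $\mathcal X_0$ lies in a closed half-plane, or a closed disc of radius above $\psi$, whose interior contains no $\gamma_j$. Otherwise it would lie in such a disc of radius between $\psi$ and $2\psi$, whose center would be an uncovered point of $\mathcal X$.

Thus $\mathcal X_0$ is covered by Delaunay triangles of circumradius at most $\psi$, and there are at most $2N$ of them. Summing over these triangles,

$$0\le\sum(A_0-\text{area})\le2NA_0-|\mathcal X_0|\le o(1).$$

This gives $2NA_0\to|\mathcal X|$. By compactness, such a triangle with a side differing from $\sqrt3\psi$ by more than $\delta\psi$ has area at most $(1-c_\delta)A_0$ for some $c_\delta>0$. These triangles therefore have total area $o(1)$. Theorems 1 and 2 now give (i).

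For (ii), take a square lattice of spacing $\psi/15$. Every open disc of radius $\psi$ contains at least $\pi(15-2^{-1/2})^2>640$ of its points. Project the lattice points within $\psi$ of $\mathcal X$ onto $\mathcal X$, and give each weight $1/640$. This is a fractional covering of size $\{225+o(1)\}|\mathcal X|/\psi^2$. For $\alpha\ge10^4q$ and small $\psi$,

$$\frac\lambda{2\alpha N}\le\frac{3\sqrt3}4\Big(\frac{225}{640}+\frac{225}{10^4}\Big)+o(1)<0.487.$$

Theorem 3(iii) completes the proof. □
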